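\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title[Derivatives from group means with heavy-tailed noise]
{Extracting derivatives from the group means of big data with heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng, Zhang and Zhong compress a large noisy sample of a function into $M$ group
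means. For Gaussian noise they bound, with probability $1-p$, the $L^2$ error of the
derivatives reconstructed from these means. Here the noise is only assumed to have a
moment of some order $\beta>1$. A convex regularization method is proposed and shown
to be uniquely solvable. Its confidence bound holds in $L^2$ and in all stronger $L^q$
norms, and a matching lower bound shows that it is optimal up to a constant for every
sample size, number of groups, noise level and confidence level. The number of groups
which is necessary and sufficient for the optimal rate is determined. In contrast with
the Gaussian case, it grows with the required confidence.
\end{abstract}

\maketitle

\section{\bf Introduction}

Measuring devices often deliver far more samples than one can keep. A simple remedy is
to cut the record into $M$ groups of $N$ samples and to store only the mean of each
group. This saves memory and reduces the variance. However, measurement errors need not
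be Gaussian. One outlier spoils the mean of its whole group, and it cannot be taken out
once the raw data are gone. One therefore wants to know how accurately, and with what
confidence, a function and its derivatives can be recovered from the group means, and
how many groups have to be stored.

Recovering derivatives from noisy values is an ill-posed problem, which is usually
treated by regularization \cite{HS}. Cheng, Zhang and Zhong \cite{CZZ} applied Tikhonov
regularization to the group means of $L=MN$ samples of $y\in H^k(0,1)$ with
$\mathcal N(0,\sigma^2)$ noise. Their main theorem says that, if $0<p<0.37$ and
$\sigma^2>1/(M^2N)$, the minimizer $f_*$ satisfies
\begin{align}\label{old}
\|f_*^{(j)}-y^{(j)}\|_2\le C_1M^{-(k-j)}+C_2(\sigma^2/N)^{(k-j)/2k},\qquad 0\le j<k,
\end{align}
with probability at least $1-p$. The choice $M\asymp L^{1/(2k+1)}$ gives the classical
rate $L^{-(k-j)/(2k+1)}$ of \cite{Stone}. For $k=2$, a bound of the same type for
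uncorrelated noise of finite variance is proved in \cite{ZCZ}, with constants that grow
like $p^{-1/2}$.

There is also a large statistical literature on ungrouped data. For Gaussian noise, rates
in $L^q$ go back to \cite{Nem}, and their dependence on the noise level is determined in
\cite{DNPPS} for a range of indices. Lower bounds which keep track of $p$ are studied in
\cite{MVS}. For heavy-tailed noise we refer to the survey \cite{LM} and to the recent
minimax results in \cite{LN}. Ridge regression keeps its rate under three moments, but
the bound of \cite{MMMG} contains a power of $1/p$. Group medians are used in \cite{BCZ},
which requires the raw data and noise of median zero. Closest to our question is
\cite{BG}, where optimal pointwise deviation bounds are obtained under finite variance,
for Lipschitz functions and a restricted range of $p$. To our knowledge, the optimal
confidence bound for derivatives under a moment condition has not been determined, nor
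has the loss caused by grouping.

In this paper both are determined up to constant factors (Theorem \ref{main}). As an
illustration, let the errors be independent and centred, with variances at most
$\sigma^2$, and let $\|y\|_{H^k}\le R$. Then the smallest possible right-hand side in
\eqref{old}, among all methods based on the group means, has the order
$R\min\{1,\ell\}^{k-j}$. Here $\ell$ is the largest of $1/M$,
$(\sigma^2/(R^2L))^{1/(2k+1)}$ and the root of
\begin{align*}
M\ell\,\log\Big(1+\frac{NR^2\ell^{2k-1}}{\sigma^2}\Big)=\log\frac{e}{p\ell}\,.
\end{align*}
The logarithm on the left is the effect of the heavy tails, and it has two consequences.
First, the $M\asymp L^{1/(2k+1)}$ groups of \cite{CZZ} give the classical rate under
finite variance if and only if $\log(1/p)=O(\log L)$. Second, at the level $p=e^{-M}$,
which \eqref{old} allows for Gaussian noise, these groups give only the rate
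$(\log L)^{-(k-j)}$, and their number must be squared to restore the classical rate.
The theorem also covers infinite variance, the uniform norm, and ungrouped data ($N=1$).
The contribution is the case of finitely many moments. Sub-Gaussian noise is carried
along for comparison with \eqref{old}.

No linear method attains these bounds (Remark \ref{linear}), so $f_*$ has to be replaced.
Our method combines several known ideas. Minimizing a Sobolev norm under multiscale
constraints is due to Nemirovski \cite{Nem}, see also \cite{GLM}. The median of means is
from \cite{NY}, and was used for infinite variance in \cite{BCL}. Merging its confidence
intervals over all levels is an idea of \cite{DLLO}. The error analysis uses an adaptive
dyadic partition in the manner of \cite{BS}, and the lower bound uses Fano's method
\cite{Tsy}. What we add is the function $I$ in \eqref{I}, which measures the information
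left in one group mean, and a convex set of admissible residuals built from it, which
loses no logarithmic factor.

Section 2 describes the method and collects the statistical tools. Section 3 contains the
unique solvability, the upper and lower bounds, and the optimal choice of $M$. The
computation is discussed in Section 4, and an example is worked out in Section 5.

\section{\bf Description of the method and some basic results}

\subsection{Formulation of the problem}
Fix an integer $k\ge1$ and exponents $1<r<\infty$ and $1<\beta\le\infty$. We write
$\|\cdot\|_q$ for the norm of $L^q(0,1)$, and we equip $W^{k,r}(0,1)$ with the norm
$\|f\|_{k,r}=(\|f\|_r^r+\|f^{(k)}\|_r^r)^{1/r}$. Recall that
$\|f^{(j)}\|_\infty\le C\|f\|_{k,r}$ for $j<k$. The letters $c,C$ denote positive
constants which depend only on $k,r,\beta$ and on the exponent $q$ of the error norm.

Let $M,N\ge1$ and $L=MN$. The samples are $y(\nu/L)+\eta_\nu$, $1\le\nu\le L$. The errors
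are independent, not necessarily identically distributed, and
\begin{align}\label{noise}
\E\eta_\nu=0,\qquad \E|\eta_\nu|^\beta\le\sigma^\beta .
\end{align}
For $\beta=\infty$ we read \eqref{noise} as
$\E e^{\lambda\eta_\nu}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The setting of
\cite{CZZ} is contained in the case $r=2$, $\beta=\infty$. Only the group means
\begin{align*}
\widetilde Y_i=A_iy+\xi_i,\qquad
A_if=\frac1N\sum_{\nu=(i-1)N+1}^{iN}f(\nu/L),\qquad
\xi_i=\frac1N\sum_{\nu=(i-1)N+1}^{iN}\eta_\nu
\end{align*}
are stored. The $i$-th group lies in the cell $\Delta_i=[(i-1)/M,i/M]$. For $0<p<1/2$ put
\begin{align*}
\tau=\log\frac ep,\qquad \gamma=\max\Big\{2,\frac\beta{\beta-1}\Big\},\qquad
v=\sigma N^{-1/\gamma},\qquad \eps=\sigma L^{-1/\gamma},
\end{align*}
with $\gamma=2$ for $\beta=\infty$. Thus $\tau>1$ and $v^\gamma=M\eps^\gamma$. Define
\begin{align}\label{I}
I(a)=\psi\big((a/v)^\gamma\big),\qquad \psi(u)=\min\{u,\Lambda+\log(1+u)\},
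\end{align}
where $\Lambda=0$ for $\beta\le2$, $\Lambda=\log N$ for $2<\beta<\infty$, and
$\Lambda=\infty$ for $\beta=\infty$. Both functions are increasing bijections of
$[0,\infty)$.

Put $\Gamma=k(8k)^{k-1}$ and $K=\max\{8k,1+\Gamma,32K_0\}$, where $K_0=K_0(k,\beta)$ is the
constant of Lemma \ref{local}. Let $\cD$ be the set of dyadic intervals $B\subset[0,1]$
with $M|B|\ge K$. Intervals are called disjoint if their interiors are. Each $B$ carries
the $k$ nodes $Z_B=\{\min B+i|B|/k:1\le i\le k\}$. The method has three ingredients.

\smallskip\noindent{\bf Local estimates.}
Let $B\in\cD$, and let $n$ be the power of two with $4kn\le M|B|<8kn$. Then $B$ contains
$2kn$ consecutive cells $\Delta_{i_0+1},\dots,\Delta_{i_0+2kn}$. For $1\le s\le n$ let
$P_s$ be the polynomial of degree less than $k$ with
\begin{align*}
A_iP_s=\widetilde Y_i\quad\text{for } i\in S_s:=\{i_0+s+2n\nu:0\le\nu<k\}.
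\end{align*}
For any polynomial $P$, the number $A_iP$ is a value of $P$ on $\Delta_i$. The cells with
indices in $S_s$ are at least $|B|/(8k)$ apart. So Lagrange's formula gives
\begin{align}\label{lagrange}
\max_B|P|\le\Gamma\max_{i\in S_s}|A_iP|\qquad(\deg P<k),
\end{align}
and $P_s$ is well defined. Let $z\in Z_B$. For $d=1,2,4,\dots,n$, split
$P_1(z),\dots,P_n(z)$ into $d$ consecutive batches of equal size, and let $\mu_d$ be the
$\lceil d/2\rceil$-th smallest batch mean. Put
\begin{align*}
J_d=[\mu_d-\delta_d,\mu_d+\delta_d],\qquad \delta_d=60k\Gamma v\,(d/n)^{1/\gamma}.
\end{align*}
Start from $\mu_1$ and project successively onto $J_2,J_4,\dots,J_n$. The result is
denoted by $\hat y_B(z)$.

\smallskip\noindent{\bf Admissible residuals.}
Put $\omega_\ell(x)=I^{-1}(Kx/(M\ell))$. Let $\cT_1,\cT_2,\cT_3$ be the sets of
nonnegative arrays $t=(t_B)_{B\in\cD}$ which satisfy, respectively,
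\begin{align}
\sum_{B\in S}t_B&\le4s\,\omega_\ell\Big(\log\frac e{s\ell}\Big)
&&\text{for every set $S$ of $s\ge1$ intervals of equal length $\ell$},\label{T1}\\
\sum_{B\in\cF}|B|\,t_B^\gamma&\le2K\eps^\gamma\tau
&&\text{for every disjoint family }\cF\subset\cD,\label{T2}\\
\sum_{B\in\cF}\frac{t_B}{\omega_{|B|}(\tau)}&\le\gamma
&&\text{for every disjoint family }\cF\subset\cD.\label{T3}
\end{align}
The set $\cT=\cT_1+\cT_2+\cT_3$ is compact and convex. It increases with $\tau$, and it is
multiplied by $\lambda$ when $\sigma$ is multiplied by $\lambda$.

\smallskip\noindent{\bf The cost functional.}
A pair $(f,w)\in W^{k,r}(0,1)\times L^r(0,1)$ is called \emph{feasible} if, for some
$t\in\cT$,
\begin{align}\label{feasible}
|f(z)-\hat y_B(z)|\le K|B|^{k-1}\int_Bw\,dx+t_B\qquad(B\in\cD,\ z\in Z_B).
\end{align}
Here $w$ accounts for the bias of the local estimates and $t$ for their random error.
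Among the feasible pairs we minimize
\begin{align*}
\Phi(f,w)=\|f\|_{k,r}^r+\|w\|_r^r .
\end{align*}
The first component $\hat f$ of the minimizer is our reconstruction. It uses no bound on
the size of $y$.

\subsection{Some results in statistics}
We use the following classical inequalities for a sum $S=X_1+\dots+X_n$ of independent
centred random variables and $x>0$.
\begin{enumerate}
\item (von Bahr--Esseen \cite{vBE}) If $1\le b\le2$, then $\E|S|^b\le2\sum\E|X_i|^b$.
\item (Fuk--Nagaev \cite{Nag}) If $2<\beta<\infty$ and $\E|X_i|^\beta\le\sigma^\beta$, then
\[
\PP(|S|>x)\le C_\beta n\sigma^\beta x^{-\beta}+2\exp\big(-c_\beta x^2/(n\sigma^2)\big).
\]
\item (Hoeffding) If each $X_i$ ranges in an interval of length $b$, then
$\PP(S>nx)\le e^{-2nx^2/b^2}$.
\end{enumerate}
The Kullback--Leibler divergence $\KL$ is additive over independent coordinates, does not
increase under measurable maps, and is at most the $\chi^2$ divergence. Applying the
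second property to the indicator of an event $E$ gives
\begin{align}\label{fano}
\KL(\PP_1\,\|\,\PP_0)\ge\PP_1(E)\log\frac1{\PP_0(E)}-\log2 .
\end{align}

\begin{definition}
A number $a\ge0$ is \emph{light} if $(a/v)^\gamma\le2I(a)$.
\end{definition}

\begin{lemma}\label{lemI}
Let $0<a\le b$, $x>0$ and $x'\ge0$.
\begin{enumerate}
\item[(i)] $\log(1+(a/v)^\gamma)\le I(a)\le(a/v)^\gamma$ and $(a/b)^\gamma\le I(a)/I(b)$.
\item[(ii)] If $a$ is not light, then $u=(a/v)^\gamma>2$, $I(a)=\Lambda+\log(1+u)>1$, and
$a/b\le\gamma I(a)/I(b)$.
\item[(iii)] $I^{-1}(x)\le v(xe^x)^{1/\gamma}$ and
$I^{-1}(x+x')\le\big(e^{x'}(1+x'/x)\big)^{1/\gamma}I^{-1}(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition, since $\psi$ is concave and $\psi(0)=0$. If
$u>2\psi(u)$, the minimum in \eqref{I} is the second entry, and $u>2\log(1+u)$ forces
$u>2$. Hence $I(b)\le I(a)+\gamma\log(b/a)\le\gamma I(a)\,b/a$, which proves (ii).
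Finally, $\psi^{-1}(x)=\max\{x,e^{x-\Lambda}-1\}$ lies between $x$ and $xe^x$, and
$\psi^{-1}(x+x')\le e^{x'}(\psi^{-1}(x)+x')$. This gives (iii).
\end{proof}

The next two lemmas show that $I(a)$ is, up to constants, the information which one group
mean carries about a shift of size $a$.

\begin{lemma}\label{tail}
If $S$ is a set of $n$ indices and $|\lambda_i|\le1$, then
$\E|\sum_{i\in S}\lambda_i\xi_i|\le2vn^{1-1/\gamma}$. Moreover,
$\PP(|\xi_i|>a)\le Ce^{-cI(a)}$ for all $a>0$, where $c,C$ depend only on $\beta$.
\end{lemma}
\begin{proof}
The first claim is the von Bahr--Esseen inequality for the $nN$ errors involved, with
$b=\min\{\beta,2\}$, because $1/b=1-1/\gamma$. For the second claim we may assume
$u=(a/v)^\gamma\ge1$. For $\beta\le2$, the same inequality and Markov's inequality bound
the probability by $2u^{1-\beta}$. For $2<\beta<\infty$, the Fuk--Nagaev inequality bounds
it by $CN^{1-\beta/2}u^{-\beta/2}+2e^{-cu}$. For $\beta=\infty$ it is at most $2e^{-u/2}$.
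Each of these is at most $Ce^{-c\psi(u)}$.
\end{proof}

\begin{lemma}\label{twolaws}
There are $c_1\in(0,1]$ and $C_*$, depending only on $\beta$, with the following property.
For $a>0$ and $0\le t\le c_1a$ there are random variables $\eta^0,\eta^1$ satisfying
\eqref{noise} such that the means $\xi^0,\xi^1$ of $N$ independent copies obey
\[
\KL\big(\mathrm{law}(t+\xi^1)\,\|\,\mathrm{law}(\xi^0)\big)\le C_*I(a).
\]
If $\beta\ge2$, they can be given one common symmetric law which does not depend on $t$.
\end{lemma}
\begin{proof}
Put $u=(a/v)^\gamma$.

{\bf Case 1}: $\beta\ge2$. Let $G,G'$ be independent standard normal variables. Put
$b=\frac12(\E|G|^\beta)^{-1/\beta}$, or $b=\frac12$ if $\beta=\infty$. If $a$ is light,
which always holds for $\beta=\infty$, take $\eta=b\sigma G$. The divergence is
$t^2/(2b^2v^2)\le CI(a)$. If $a$ is not light, take
\[
\eta=b\sigma G+Na\,\zeta G',
\]
where $\zeta$ is an independent Bernoulli variable with mean
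$\varpi=(b\sigma/(Na))^\beta$. Minkowski's inequality gives \eqref{noise}. We have
$N\varpi=b^\beta N^{1-\beta/2}u^{-\beta/2}\le1$. Given the sum $S$ of the $N$ Bernoulli
variables, the mean $\xi$ is centred normal with variance $b^2v^2+a^2S$, and
$\PP(S=1)\ge N\varpi/e$. Since $v<a$, the density $\varphi$ of $\xi$ satisfies
\[
cN\varpi a^{-1}e^{-x^2/(2a^2)}\le\varphi(x)\le C/v .
\]
By Lemma \ref{lemI}(ii), the divergence is
\[
\E\log\frac{\varphi(\xi)}{\varphi(\xi+t)}
\le C+\log\frac av+\log\frac1{N\varpi}+\frac{v^2+t^2}{2a^2}\le CI(a).
\]

{\bf Case 2}: $\beta<2$. For $t=0$ take $\eta^0=\eta^1=0$, so let $t>0$. If $u\le1$, we use
a Bernoulli pair, as in \cite{BCL,DLLO}. Put $b=(\sigma^\beta/(4t))^{1/(\beta-1)}$ and
$\varpi=t/b=4^{1/(\beta-1)}(t/\sigma)^\gamma$. For small $c_1$ we have $\varpi\le u/(2N)$.
Let $\zeta^0,\zeta^1$ be Bernoulli variables with means $\varpi,2\varpi$, and put
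$\eta^0=b\zeta^0-t$ and $\eta^1=b\zeta^1-2t$. These are centred, and their absolute moments
of order $\beta$ are at most $4b^\beta\varpi=\sigma^\beta$. Since $t+\eta^1=b\zeta^1-t$,
the divergence is at most $N\varpi/(1-\varpi)\le u\le2I(a)$.

If $u>1$, put $\varpi=(\sigma/(Na))^\beta$, so that $N\varpi=u^{1-\beta}\le1$. Let
$\eta^1=0$, and let $\eta^0$ equal $\pm Nt$ with probability $\varpi/2$ each and $0$
otherwise. Then $\PP(\xi^0=t)\ge N\varpi/(2e)$, so the divergence is at most
$\log(2eu)\le CI(a)$.
\end{proof}

\section{\bf Main theoretical results}

\begin{theorem}\label{unique}
The functional $\Phi$ has exactly one minimizer among the feasible pairs, and the
minimizer depends continuously on $\widetilde Y$.
\end{theorem}
\begin{proof}
The feasible pairs form a closed convex set, because $\cT$ is compact and convex. This
set contains $(0,w)$ for a large constant $w$. The norm $\Phi^{1/r}$ is that of a closed
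subspace of an $L^r$ space, so it is uniformly convex. Hence there is a unique minimizer,
and every minimizing sequence converges to it.

The numbers $\hat y_B(z)$ are continuous in $\widetilde Y$. If they change by at most $h$,
a feasible pair stays feasible after the constant $hM^k$ is added to $w$. Thus the minimum
is continuous in the data. Along a convergent sequence of data, the minimizers shifted in
this way form a minimizing sequence for the limiting problem, so they converge to its
minimizer.
\end{proof}

To estimate the error, we first show that $(y,|y^{(k)}|)$ is feasible with high
probability. In the next two lemmas $y\in W^{k,r}(0,1)$ and \eqref{noise} holds.

\begin{lemma}\label{local}
There is $K_0=K_0(k,\beta)$ with the following property. For each dyadic $B$ with
$M|B|\ge8k$ there is a random variable $t^0_B\ge0$, depending only on the errors of the
groups whose cells lie in $B$, such that $\E\exp(M|B|I(t_B^0)/K_0)\le2$ and
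\begin{align}\label{localerr}
|y(z)-\hat y_B(z)|\le(1+\Gamma)|B|^{k-1}\int_B|y^{(k)}|\,dx+t^0_B\qquad(z\in Z_B).
\end{align}
If $\hat y_B$ is computed with $\lambda\sigma$ in place of $\sigma$, where $\lambda\ge1$,
then \eqref{localerr} holds with $\lambda t_B^0$ in place of $t_B^0$.
\end{lemma}
\begin{proof}
In this proof all constants depend only on $k,\beta$. Fix $z\in Z_B$. Let $b$ be the first
term on the right of \eqref{localerr}, and let $J=[y(z)-b,y(z)+b]$. By \eqref{lagrange},
$P_s(z)=\sum_{i\in S_s}\lambda_i\widetilde Y_i$ with $\sum|\lambda_i|\le\Gamma$. This formula
is exact for the Taylor polynomial of $y$ of degree $k-1$ at $\min B$. Therefore
$P_s(z)\in J+\zeta_s$, where the variables $\zeta_s=\sum_{i\in S_s}\lambda_i\xi_i$ are
independent.

Let $X_d=\operatorname{dist}(\mu_d,J)$. If $X_d>a$, then at least $d/2$ of the batch means
$\bar\zeta$ of the $\zeta_s$ exceed $a$ in modulus. So
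\begin{align}\label{mom}
\PP(X_d>a)\le\big(4\max\PP(|\bar\zeta|>a)\big)^{d/2},
\end{align}
where the maximum is over the batches. Lemma \ref{tail} gives
$\E|\bar\zeta|\le2k\Gamma v(d/n)^{1/\gamma}=\delta_d/30$. Hence
$\PP(X_d>\delta_d)\le(4/30)^{d/2}\le e^{-d}$.

Call $d$ good if $X_{d'}\le\delta_{d'}$ for all $d'\ge d$. This fails with probability at
most $2e^{-d}$. If $d$ is good, every $J_{d'}$ with $d'\ge d$ meets $J$. The point reached
in $J_d$ is then within $2\delta_d$ of $J$, and projecting onto an interval which meets $J$
does not increase the distance to $J$. Also $\hat y_B(z)\in J_n$ in any case. Thus
\[
\operatorname{dist}(\hat y_B(z),J)\le
t(z):=\min\big(\{X_n+\delta_n\}\cup\{2\delta_d:d\text{ good}\}\big).
\]
If all radii are multiplied by $\lambda\ge1$, the same argument gives the bound
$\lambda t(z)$. We claim that
\begin{align}\label{ttail}
\PP(t(z)>a)\le Ce^{-cnI(a)}\qquad(a>0).
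\end{align}
Let $a_1\ge120k\Gamma$ be a large constant. For $a>a_1v$ we have $\delta_n\le a/2$. By
\eqref{mom}, Lemma \ref{tail} and Lemma \ref{lemI}(i),
\[
\PP(t(z)>a)\le\PP(X_n>a/2)\le\big(Ce^{-cI(a)}\big)^{n/2},
\]
with $c,C$ independent of $a_1$. Since $I(a)\ge\log(1+a_1^\gamma)$, this gives
\eqref{ttail} once $a_1$ is large. For $2\delta_1\le a\le a_1v$, the largest $d$ with
$2\delta_d\le a$ satisfies $d\ge cn(a/v)^\gamma\ge cnI(a)$, and $\PP(t(z)>a)\le2e^{-d}$. For
$a<2\delta_1$ we have $nI(a)\le C$, and \eqref{ttail} is trivial.

Put $t_B^0=\max_{z\in Z_B}t(z)$. As $M|B|<8kn$, \eqref{ttail} gives
$\PP(M|B|I(t_B^0)>x)\le Ce^{-cx}$. The exponential moment bound follows for large $K_0$.
\end{proof}

\begin{lemma}\label{event}
With probability at least $1-p$ we have $t^0\in\cT$. On this event $(y,|y^{(k)}|)$ is
feasible.
\end{lemma}
\begin{proof}
Put $U_B=M|B|I(t_B^0)/K_0$. Then $\E e^{U_B}\le2$, and the $U_B$ in a disjoint family are
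independent. Call $B$ \emph{large} if $U_B>4\log_+(1/(\tau|B|))$, and \emph{small}
otherwise.

{\bf Step 1}: Large intervals. The variable $V_B=e^{U_B/2}1_{\{B\text{ large}\}}$ has mean
at most $2\min\{1,\tau^2|B|^2\}$. Hence
$\sum_B\E V_B\le2\sum_{l\ge0}\min\{2^l,\tau^22^{-l}\}\le8\tau$. Summing over all disjoint
families,
\[
\E\sum_{\cF}\prod_{B\in\cF}V_B\le\prod_{B\in\cD}(1+\E V_B)\le e^{8\tau}.
\]
By Markov's inequality, with probability at least $1-e^{-\tau}$ every disjoint family
$\cF$ of large intervals has $\sum_{\cF}U_B\le18\tau$, and therefore
\begin{align}\label{budget}
\sum_{B\in\cF}M|B|I(t_B^0)\le K\tau .
\end{align}
Assume this, and let $B$ be large. If $t_B^0$ is light, then
$|B|(t^0_B)^\gamma\le2\eps^\gamma M|B|I(t_B^0)$. If it is not, note that
$t_B^0\le\omega_{|B|}(\tau)$ by \eqref{budget}, so that Lemma \ref{lemI}(ii) gives
$t^0_B/\omega_{|B|}(\tau)\le\gamma M|B|I(t_B^0)/(K\tau)$. By \eqref{budget}, the entries of
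the first kind form an element of $\cT_2$, and those of the second kind form an element of
$\cT_3$.

{\bf Step 2}: Small intervals. If $B$ is small and $|B|\ge1/\tau$, then $t_B^0=0$. Fix a
length $\ell<1/\tau$ occurring in $\cD$. The $1/\ell$ variables
$e^{U_B/16}1_{\{B\text{ small}\}}$ with $|B|=\ell$ are independent, have mean at most $2$,
and lie in $[0,(\tau\ell)^{-1/4}]$. By Hoeffding's inequality, their average exceeds $4$
with probability at most $\exp(-8\sqrt{\tau/\ell})$. The sum of these probabilities over
$\ell$ is at most $\sum_{i\ge0}\exp(-8\tau2^{i/2})\le e^{-\tau}$.

Assume that all these averages are at most $4$. Among the small intervals of length
$\ell$, the $i$-th largest $U_B$ is then at most $32\log(e/(i\ell))$. So the $i$-th largest
$t_B^0$ is at most $\omega_\ell(\log(e/(i\ell)))$. Since $M\ell\ge K$ and $\gamma\ge2$,
Lemma \ref{lemI}(iii) gives, for $i\le s\le1/\ell$,
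\[
\omega_\ell\Big(\log\frac e{i\ell}\Big)\le
\Big(\frac si\log\frac{es}i\Big)^{1/2}\omega_\ell\Big(\log\frac e{s\ell}\Big).
\]
The sum of the prefactors over $i\le s$ is at most
$s\int_0^1(x^{-1}\log(e/x))^{1/2}dx\le4s$. Hence the entries on small intervals form an
element of $\cT_1$.

The two exceptional events have total probability at most $2e^{-\tau}\le p$. Feasibility
follows from \eqref{localerr}.
\end{proof}

The error is governed by two lengths. Given $R>0$, put
\begin{align*}
\ell_1=\max\Big\{(\eps/R)^{1/(k+1/\gamma)},\ (\eps\tau^{1/\gamma}/R)^{1/k}\Big\}.
\end{align*}
Let $\ell_2$ be the smallest $\ell\in[1/M,1]$ with
\begin{align}\label{l2}
M\ell\,I\big(R\ell^{k-1/r}\big)\ge\tau+\log(1/\ell),
\end{align}
and let $\ell_2=1$ if there is none. Roughly, the noise can hide an oscillation of
wavelength $\ell_1$ on the whole interval, or a single bump of width $\ell_2$. For
$0\le j<k$ and $r\le q\le\infty$ define
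\begin{align}\label{rate}
\cE_{j,q}=R\min\big\{1,\ \ell_1^{\,k-j}+\ell_2^{\,\kappa}\big\},\qquad
\kappa=k-j-\frac1r+\frac1q>0 .
\end{align}
The following stability estimate is deterministic.

\begin{lemma}\label{stable}
If $(f_1,w_1)$ and $(f_2,w_2)$ are feasible and $\Phi\le2R^r$ at both pairs, then
$\|f_1^{(j)}-f_2^{(j)}\|_q\le C\cE_{j,q}$ for $0\le j<k$ and $r\le q\le\infty$.
\end{lemma}
\begin{proof}
By scaling we may take $R=1$. Put $g=f_1-f_2$. Since $\|g^{(j)}\|_\infty\le C$, we may assume
that $\ell_1<1$, $\ell_2<1$ and $M\ge K$.

{\bf Step 1}: An adapted partition. Let $W=|w_1|+|w_2|+|g^{(k)}|$ and
$b_B=|B|^{k-1}\int_BW$, so that $\|W\|_r\le C$. By \eqref{feasible} and convexity, there is
$t=t^1+t^2+t^3$ with $t^i\in\cT_i$ such that $|g|\le Kb_B+2t_B$ on $Z_B$. If $T$ is the
Taylor polynomial of $g$ of degree $k-1$ at $\min B$, then $|(g-T)^{(i)}|\le|B|^{-i}b_B$ on
$B$ for $0\le i<k$. Bounding $T$ by its values on $Z_B$, we get
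\begin{align}\label{aB}
a_B:=|B|^j\max_B|g^{(j)}|\le C(b_B+t_B)\qquad(B\in\cD).
\end{align}
Start from $[0,1]$, and bisect an interval $B$ as long as $b_B>t_B$ and its halves belong
to $\cD$. This yields a partition $\cP$. We claim that
\begin{align}\label{rho}
\sum_{B\in\cP}\rho_B\le C,\qquad\text{where }\rho_B=|B|\big(a_B|B|^{-k}\big)^r .
\end{align}
If $\cP=\{[0,1]\}$, this is the bound on $\|g^{(j)}\|_\infty$. Otherwise the parent $B'$ of
each $B\in\cP$ has $b_{B'}>t_{B'}$. So $a_B\le Cb_{B'}\le C|B|^k\inf_BW^*$, where $W^*$ is
the uncentred Hardy--Littlewood maximal function of $W$. Since $r>1$, we have
$\|W^*\|_r\le C$, and \eqref{rho} follows.

The norm $\|g^{(j)}\|_q$ is at most the $l^q$ norm of the sequence
$e_B=|B|^{1/q-j}a_B$, $B\in\cP$. Let $K_1=2K$, except in Case 2 below, where a larger
constant is specified.

{\bf Step 2}: Short intervals. We have $e_B=|B|^\kappa\rho_B^{1/r}$ and $q\ge r$. So the
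intervals with $|B|\le K_1\ell_2$ contribute at most $C\ell_2^\kappa$.

{\bf Step 3}: Long intervals. If $B\in\cP$ and $|B|>K_1\ell_2$, the halves of $B$ lie in
$\cD$, so $b_B\le t_B$. By \eqref{aB}, the long intervals can be divided into three classes
$\cP_i$ such that $a_B\le Ct^i_B$ on $\cP_i$. Put $a_*=\ell_2^{k-1/r}$. Since \eqref{l2}
holds at $\ell_2$,
\begin{align}\label{compare}
\frac{I(\omega_\ell(x))}{I(a_*)}\le\frac{K\ell_2}\ell<1
\qquad\text{for }\ell>K_1\ell_2,\quad 0<x\le\tau+\log(1/\ell_2).
\end{align}
For the class $\cP_1$ put $\theta=(k-j)/(k+1/\gamma)$ and $\lambda=1/q-(1-\theta)/r$.

{\bf Case 1}: The class $\cP_1$ when $\lambda\le0$. By \eqref{T1} with $s=1$,
\eqref{compare} and Lemma \ref{lemI}(i), we have
$a_B|B|^{1/\gamma}\le Ca_*\ell_2^{1/\gamma}$. As $(1-\theta)/r\ge1/q$,
\[
e_B=|B|^\lambda\rho_B^{(1-\theta)/r}\big(a_B|B|^{1/\gamma}\big)^\theta
\le C\ell_2^\lambda\big(a_*\ell_2^{1/\gamma}\big)^\theta\rho_B^{1/q}
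=C\ell_2^\kappa\rho_B^{1/q}.
\]
By \eqref{rho} the contribution is at most $C\ell_2^\kappa$.

{\bf Case 2}: The class $\cP_1$ when $\lambda>0$. Choose $\vartheta\in(0,\theta)$ with
$1/q>(1-\vartheta)/r$, and define $Q$ by $1/q=(1-\vartheta)/r+\vartheta/Q$. Then
$q\le Q<\infty$. In this case take $K_1=2KQ$. Let $u_\ell$ be the step function which equals
$a_B$ on the intervals $B\in\cP_1$ of length $\ell$ and vanishes elsewhere. By \eqref{rho},
$\|u_\ell\|_r\le C\ell^k$. By \eqref{T1}, Lemma \ref{lemI}(iii) and $M\ell\ge2KQ$, the $s$-th
largest of these $a_B$ is at most
\[
C\omega_\ell\Big(\log\frac e{s\ell}\Big)
\le C\eps\ell^{-1/\gamma}(s\ell)^{-1/(2Q)}\log\frac e{s\ell}\,.
\]
Hence $\|u_\ell\|_Q\le C\eps\ell^{-1/\gamma}$. Now $\|u_\ell\|_q$ is bounded both by
$\|u_\ell\|_Q$ and by $\|u_\ell\|_r^{1-\vartheta}\|u_\ell\|_Q^\vartheta$. With
$\ell_0=\eps^{1/(k+1/\gamma)}\le\ell_1$, this reads
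\[
\ell^{-j}\|u_\ell\|_q\le C\ell_0^{k-j}
\min\Big\{(\ell_0/\ell)^{j+1/\gamma},\ (\ell/\ell_0)^{(\theta-\vartheta)(k+1/\gamma)}\Big\}.
\]
Summing over dyadic $\ell$ bounds the contribution by $C\ell_1^{k-j}$.

{\bf Case 3}: The class $\cP_2$. Put $\chi_B=|B|a_B^\gamma/(\eps^\gamma\tau)$. By \eqref{T2},
$\sum\chi_B\le C$. With $\alpha=j/k$ and $\lambda'=1/q-\alpha/r-(1-\alpha)/\gamma$ we have
\[
e_B=(\eps\tau^{1/\gamma})^{1-\alpha}\,|B|^{\lambda'}\rho_B^{\alpha/r}\chi_B^{(1-\alpha)/\gamma}.
\]
If $\lambda'\ge0$, then $e_B\le\ell_1^{k-j}(|B|+\rho_B+\chi_B)^{1/q}$. If $\lambda'<0$, we use
$\eps\tau^{1/\gamma}\le a_*\ell_2^{1/\gamma}$, which follows from \eqref{l2} and
Lemma \ref{lemI}(i). It gives
\[
e_B\le C\big(a_*\ell_2^{1/\gamma}\big)^{1-\alpha}\ell_2^{\lambda'}(\rho_B+\chi_B)^{1/q}
=C\ell_2^\kappa(\rho_B+\chi_B)^{1/q}.
\]
So the contribution is at most $C(\ell_1^{k-j}+\ell_2^\kappa)$.

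{\bf Case 4}: The class $\cP_3$. Write $\omega_B=\omega_{|B|}(\tau)$. By \eqref{T3},
$\sum a_B/\omega_B\le C$. If $\omega_B$ is light, then
$|B|\omega_B^\gamma\le2K\eps^\gamma\tau$. These intervals therefore satisfy
$\sum\chi_B\le C$, and the argument of Case 3 applies to them. If $\omega_B$ is not light,
\eqref{compare} and Lemma \ref{lemI}(ii) give $\omega_B\le Ca_*\ell_2/|B|$. Then
\[
e_B\le Ca_*\ell_2|B|^{1/q-j-1}\frac{a_B}{\omega_B}\le C\ell_2^\kappa\frac{a_B}{\omega_B}\,,
\]
and these intervals contribute at most $C\ell_2^\kappa$. This covers all of $\cP$.
\end{proof}

\begin{definition}
The \emph{optimal confidence radius} $\cR_{j,q}$ is the infimum of all $\rho$ for which
some measurable map $F:\mathbb R^M\to L^q(0,1)$ satisfies
\[
\PP\big(\|F(\widetilde Y)-y^{(j)}\|_q>\rho\big)\le p
\]
for all $y$ with $\|y\|_{k,r}\le R$ and all independent errors obeying \eqref{noise}.
\end{definition}

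This is the minimax quantile of \cite{MVS} for our problem. We can now state the main
result.

\begin{theorem}\label{main}
Let $k\ge1$, $1<r<\infty$ and $1<\beta\le\infty$. Let $M,N\ge1$, $\sigma,R>0$ and $0<p<1/2$
be arbitrary, and let $\cE_{j,q}$ be given by \eqref{rate}.
\begin{enumerate}
\item[(i)] Suppose that $\|y\|_{k,r}\le R$ and that the errors satisfy \eqref{noise}. Then,
with probability at least $1-p$,
\[
\|\hat f^{(j)}-y^{(j)}\|_q\le C\,\cE_{j,q}\qquad\text{for all }0\le j<k,\ r\le q\le\infty .
\]
The function $\hat f$ does not depend on $R$, $j$ or $q$.
\item[(ii)] For the same $j$ and $q$ we have $\cR_{j,q}\ge c\,\cE_{j,q}$. This remains true
if $y$ is known to vanish near both endpoints and, for $\beta\ge2$, if the errors are
known to be identically distributed and symmetric.
\end{enumerate}
The constants depend only on $k,r,\beta,q$.
\end{theorem}
\begin{proof}
On the event of Lemma \ref{event}, the pair $(y,|y^{(k)}|)$ is feasible and has
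$\Phi\le2R^r$. The minimizer then also has $\Phi\le2R^r$, and Lemma \ref{stable} gives (i).

For (ii) we take $R=1$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and
$\|\phi\|_{k,r}\le1$, extended by zero.

{\bf Step 1}: A function which the group means do not see. Choose $\lambda_1,\lambda_2$ with
$\max|\lambda_i|=1$ such that
\[
y(x)=cM^{-k+1/r}\big(\lambda_1\phi(2Mx)+\lambda_2\phi(2Mx-1)\big)
\]
has $A_1y=0$. Then all $A_iy$ vanish, and $\|y\|_{k,r}\le1$ for small $c$. For any fixed
noise, $y$ and $-y$ give the same data. Since $p<1/2$, it follows that
$\cR_{j,q}\ge\|y^{(j)}\|_q\ge cM^{-\kappa}$.

{\bf Step 2}: Functions which the noise hides. Let $0<\ell\le\mu\le1$ and
$a=\ell^k\mu^{-1/r}$. We claim that
\begin{align}\label{hide}
M\ell I(a)\le\log(e/\mu)+\tau\ell/\mu\quad\Longrightarrow\quad
\cR_{j,q}\ge ca\ell^{-j}\mu^{1/q}.
\end{align}
Put $c_0=\frac18\min\{e^{-6},1/C_*\}$. If $c_0M\ell<1$, the claim follows from Step 1,
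because $a\ell^{-j}\mu^{1/q}\le\ell^\kappa$. Otherwise put
\[
m=\lfloor c_0M\ell\rfloor,\qquad s=\lfloor\mu/\ell\rfloor,\qquad
n_0=\lfloor1/(c_0\mu)\rfloor\ge4e^6/\mu .
\]
Since $msn_0\le M$, there are $sn_0$ disjoint intervals, each made of $m$ cells. Arrange
them in $s$ rows of $n_0$. To the interval with left endpoint $x_0$ attach the bump
$c_2a\phi(M(x-x_0)/m)$, where $c_2=\min\{c_1,(c_0/2)^k\}$. A word
$\iota\in\{1,\dots,n_0\}^s$ selects one interval in each row. Let $y_\iota$ be the sum of the
selected bumps. As $c_0\ell/2\le m/M\le\ell$, we have $\|y_\iota\|_{k,r}\le1$.

A Hamming ball of radius $s/2$ contains at most $2^sn_0^{s/2}$ words. A greedy choice thus
gives $n\ge(n_0/4)^{s/2}$ words, any two of which differ in more than $s/2$ places. The
corresponding $y_\iota^{(j)}$ and the zero function have mutual distances in $L^q$ at least
$\Theta:=ca\ell^{-j}\mu^{1/q}$.

For each group, apply Lemma \ref{twolaws} with $t$ equal to the group mean of the bump
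attached to its interval, or $t=0$ if there is none. Give the errors of this group the law
of $\eta^1$ if that bump is selected, and the law of $\eta^0$ otherwise. Let $\PP_\iota$ be the
law of the data for $y_\iota$, and let $\PP_0$ be the law for $y=0$, where no bump is
selected. For $\beta\ge2$ all errors have the same symmetric law. By the hypothesis in
\eqref{hide},
\begin{align}\label{klup}
\KL(\PP_\iota\,\|\,\PP_0)\le smC_*I(a)\le\tfrac18\big(s\log(e/\mu)+\tau\big).
\end{align}
Suppose that some $F$ achieves a radius $\rho<\Theta/2$. The events
$E_\iota=\{\|F-y_\iota^{(j)}\|_q\le\rho\}$ are disjoint, $\PP_\iota(E_\iota)\ge1/2$, and
$\PP_0(\bigcup E_\iota)\le p$. So $\PP_0(E_\iota)\le p/n$ for one of the words. For this word
\eqref{fano} gives
\[
\KL(\PP_\iota\,\|\,\PP_0)\ge\frac s4\Big(6+\log\frac1\mu\Big)+\frac{\tau-1}2-\log2
\ge\tfrac14\big(s\log(e/\mu)+\tau\big).
\]
This contradicts \eqref{klup} and proves \eqref{hide}.

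{\bf Step 3}: The two lengths. Take $\mu=1$ and $\ell=\min\{1,\ell_1\}$. Then
$M\ell I(a)\le\ell^{1+k\gamma}\eps^{-\gamma}\le\max\{1,\tau\ell\}$, so \eqref{hide} gives
$\cR_{j,q}\ge c\min\{1,\ell_1\}^{k-j}$. If $\ell_2>1/M$, take $\mu=\ell=\ell_2$. By
continuity, the left side of \eqref{l2} is at most the right side at this point, so
\eqref{hide} gives $\cR_{j,q}\ge c\ell_2^\kappa$. If $\ell_2=1/M$, this bound is Step 1.
Together these bounds prove (ii).
\end{proof}

\begin{remark}
Let $r=q=2$ and $\beta=\infty$, as in \cite{CZZ}. The left side of \eqref{l2} is
$R^2\ell^{2k}/\eps^2$, so $\ell_2\le\max\{1/M,2\ell_1\}$. For fixed $R$, the error of
$\hat f^{(j)}$ is therefore at most a constant times
\[
M^{-(k-j)}+(\sigma^2/L)^{(k-j)/(2k+1)}+(\sigma^2\tau/L)^{(k-j)/2k}.
\]
The second term is a weighted geometric mean of the two terms in \eqref{old}. The third is
the last term of \eqref{old} with $\tau$ in place of $M=L/N$. Thus $\hat f$ satisfies
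\eqref{old}, without the condition $\sigma^2>1/(M^2N)$, and its bound does not deteriorate
when $M$ is large.
\end{remark}

The function $\hat f$ uses $\sigma$ and $p$. Either of them can be traded for $R$.

\begin{corollary}
The bound in Theorem \ref{main}(i) is also attained by a method which uses $R$ and $\sigma$
but not $p$, and by a method which uses $R$ and $p$ but not $\sigma$.
\end{corollary}
\begin{proof}
By Lemma \ref{lemI}(i), doubling $\tau$ or $\sigma$ multiplies $\ell_1$ and $\ell_2$ by at
most $2^\gamma$. So it multiplies $\cE_{j,q}$ by at most $C$.

If $p$ is not given, use the first of the values $2,4,8,\dots$ of $\tau$ for which
$\min\Phi\le2R^r$. It exists, since $(0,0)$ is eventually feasible. For any $p$, let
$\tau'$ be the first of these values with $\tau'\ge\log(e/p)$. With probability at least
$1-p$, the pair $(y,|y^{(k)}|)$ is feasible for $\tau'$. The selected value is then at most
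$\tau'$, so the selected pair is also feasible for $\tau'$. Apply Lemma \ref{stable}.

If $\sigma$ is not given, take a grid $\sigma_i=2^i\sigma_0$, $0\le i\le n$, such that
$\ell_1\le\ell_2=1/M$ at $\sigma_0$ and $\ell_1\ge1$ at $\sigma_n$. For each $i$, minimize
$\Phi$ over the pairs which are feasible for all of $\sigma_i,\dots,\sigma_n$. The proof of
Theorem \ref{unique} applies to this problem. Use the least $i$ with $\min\Phi\le2R^r$, and
return $0$ if there is none. If $\sigma>\sigma_n$, the trivial bound $CR$ suffices.
Otherwise let $i$ be least with $\sigma_i\ge\sigma$. On the event $t^0\in\cT$, the last
assertion of Lemma \ref{local} shows that $(y,|y^{(k)}|)$ is feasible for all of
$\sigma_i,\dots,\sigma_n$. So the selected pair is feasible for $\sigma_i$. Apply
Lemma \ref{stable} at $\sigma_i$, where $\cE_{j,q}$ is at most $C$ times its value at
$\sigma$.
\end{proof}

We turn to the optimal number of groups.

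\begin{corollary}\label{groups}
Let $r=q=2$, $\beta\ge2$, $\sigma=R=1$ and $D=L^{1/(2k+1)}$. Let $L\to\infty$, with $M$ and
$p$ depending on $L$ and $\tau\le D$. Then $\cR_{j,2}=O(D^{-(k-j)})$ if and only if
\[
M\gtrsim\begin{cases}
D,&\beta=\infty,\\
D\,(1+\tau/\log L),&2<\beta<\infty,\\
D\,\big(1+\tau/\log(2+D/\tau)\big),&\beta=2.
\end{cases}
\]
If $M\asymp D$ and $\beta<\infty$, then $\cR_{j,2}\asymp\big((1+\tau/\log L)/M\big)^{k-j}$.
\end{corollary}
\begin{proof}
Here $\ell_1=1/D$ and $\kappa=k-j$, so we must decide when $\ell_2=O(1/D)$. Put $m=M/D$ and
$G(m)=m\psi(D/m)$. At $\ell=\lambda/D$ with $\lambda\ge1$, the left side of \eqref{l2} equals
$\lambda m\psi(\lambda^{2k-1}D/m)$, which lies between $\lambda G(m)$ and
$\lambda^{2k}G(m)$. Hence $\ell_2=O(1/D)$ if and only if
\[
m\gtrsim1\qquad\text{and}\qquad G(m)\gtrsim\tau+\log D .
\]
If $\beta=\infty$ or $m\ge D$, then $G(m)\asymp D$, and the second condition holds. Let
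$1\lesssim m\le D$. For $2<\beta<\infty$ we have $G(m)\asymp\min\{D,m\log L\}$, which gives
the claim. For $\beta=2$, the function $G(m)=m\log(1+D/m)$ is increasing and concave, and
$G(1)\asymp\log D$. At $m_*=\tau/\log(2+D/\tau)$ it satisfies $G(m_*)\asymp\tau$, and
$G(hm_*)\le Ch\log(e/h)\,\tau$ for $0<h\le1$. So the two conditions amount to
$m\gtrsim1+m_*$.

Finally, if $M\asymp D$ and $\beta<\infty$, then $I(\ell^{k-1/2})\asymp\log L$ uniformly in
$\ell\in[1/M,1]$. Hence $\ell_2\asymp(1+\tau/\log L)/M$.
\end{proof}

The restriction on $\tau$ is natural. If $\tau/D\to\infty$, then $D\ell_1\to\infty$, and no
number of groups gives the classical rate.

\begin{remark}\label{linear}
For $\beta<\infty$ a nonlinear method is necessary. The argument follows Catoni's example
for the empirical mean \cite{Cat}. Suppose that $F=F_0+\sum_i\widetilde Y_iF_i$ achieves
the radius $\rho$ for some $p<1/4$. Take $y=0$ and a single nonzero error, in group $i$,
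equal to $\pm b$ with probability $2p$ each and to $0$ otherwise, where
$b=\sigma(4p)^{-1/\beta}$. This shows $\|F_i\|_q\le N\rho/b$. Exact data from $y=\pm R\phi$,
with $\phi$ as above, then give $R\|\phi^{(j)}\|_q\le\rho+RL\rho/b$. Hence
\[
\rho\ge c\min\{R,\ \sigma p^{-1/\beta}/L\}.
\]
This applies to $f_*^{(j)}$ with any deterministic regularization parameter. For $\beta=2$
and $p=L^{-2}$, its radius does not even tend to zero, whereas $\hat f$ attains the
classical rate from $M\asymp L^{1/(2k+1)}$ groups.
\end{remark}

\section{\bf Algorithm}

We describe the case $r=2$. The group means are formed in one pass over the data, with
storage $O(M)$. With medians computed in linear time, the numbers $\hat y_B(z)$ for one
interval cost $O(M|B|)$ operations. All of them together cost $O(M\log M)$.

The constraints \eqref{feasible} involve $f$ only through its values at $O(M)$ nodes, and
$w$ only through its integrals over the shortest intervals of $\cD$. Orthogonal projection
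onto the span of the Riesz representers of these functionals preserves feasibility and
does not increase $\Phi$. So the minimizer lies in this span. Together with
$t^i\in\cT_i$, this gives a convex program with a quadratic objective in $O(M)$ unknowns.

The families of constraints \eqref{T1}--\eqref{T3} are large, but a violated constraint is
easy to find. For \eqref{T1} it suffices to sort the entries of each length. For
\eqref{T2} and \eqref{T3} one has to maximize a sum $\sum_{\cF}x_B$ of nonnegative terms
over disjoint families. The maximum is $V_{[0,1]}$, where $V_B=x_B$ on the shortest
intervals and
\[
V_B=\max\{x_B,\ V_{B'}+V_{B''}\}
\]
for an interval with halves $B',B''$. Thus all these constraints can be checked in
$O(M\log M)$ operations.

\section{\bf Example}

We evaluate Theorem \ref{main} for the first derivative, with $k=r=2$ and $\sigma=R=1$. The
orders below are computed from \eqref{rate}. We have run no simulations and have not
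optimized the constants. For the $L^2$ error one finds the following.

\begin{center}
\medskip
\begin{tabular}{ccccc}
\hline
Order of $M$ & $p$ & Bound \eqref{old}, Gaussian & $\cR_{1,2}$, $\beta=\infty$
& $\cR_{1,2}$, $\beta=2$\\
\hline
$L^{1/5}$ & $L^{-2}$         & $L^{-1/5}$  & $L^{-1/5}$ & $L^{-1/5}$\\
$L^{1/5}$ & $\exp(-L^{1/5})$ & $L^{-1/5}$  & $L^{-1/5}$ & $1/\log L$\\
$L^{2/5}$ & $\exp(-L^{1/5})$ & $L^{-3/20}$ & $L^{-1/5}$ & $L^{-1/5}$\\
\hline
\end{tabular}
\medskip
\end{center}

In the uniform norm, heavy tails matter even for fixed $p$. For every $\beta\ge2$ the best
radius is $(\log L/L)^{1/8}$. Put $m=M(\log L/L)^{1/4}$. As in the proof of
Corollary \ref{groups}, this radius is attained if and only if $m\gtrsim1$ and
$m\psi(m^{-1}\log L)\gtrsim\log L$. For $\beta>2$ this means $M\gtrsim(L/\log L)^{1/4}$. For
$\beta=2$ it means $M\gtrsim L^{1/4}(\log L)^{3/4}$.

Finally, let $\beta=3/2$, so that the variance may be infinite. Then $\gamma=3$. For fixed
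$p$ the best $L^2$ radius is $L^{-1/7}$, and $M\asymp L^{1/7}$ groups attain it.

\end{document}
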